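# Estimation for Multi-Layer Generalized Linear Models with Shared Weights: The Replica Formula and Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian estimation in a multi-layer generalized linear model (ML-GLM) of fixed depth $L$ and width $N\to\infty$ whose i.i.d. Gaussian weighting matrices may be reused across layers in any pattern. Using one matrix throughout gives a random recurrent network. We assume activations that have at most linear growth, are almost surely continuous, and give a nonsingular layer covariance. The outputs are finite-valued or observed in Gaussian noise. We prove that the mutual information per neuron converges to a min–sup formula over two $L\times L$ matrices. The formula also gives the minimum mean square error (MMSE) of every layer under arbitrarily weak side information. When the neurons keep no hidden memory between layers, as in the standard ML-GLM, we prove that sharing changes neither quantity. Finally, for finite alphabets with smooth, uniformly positive transition probabilities, we give a message passing estimator that is asymptotically Bayes-optimal whenever its state evolution has a unique fixed point. If such a network is also memoryless, the same holds for the ML-GAMP of Zou, Zhang and Yang, with no correction for the sharing.

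## I. Introduction

### A. Problem Statement and Recap on Prior Work

This paper asks how well the signals inside a wide random network can be estimated when several layers use the same weights.

Fix a depth $L$ and an equivalence relation $\sim$ on $\{1,\dots,L\}$, called the *sharing pattern*. Each $H^{(\ell)}\in\mathbb R^{N\times N}$ has i.i.d. $\mathcal N(0,1/N)$ entries. We have $H^{(\ell)}=H^{(k)}$ if $\ell\sim k$, and different classes use independent matrices. Neuron $i$ carries a hidden random variable $\xi_i$ in a standard Borel space. The $\xi_i$ are i.i.d. and independent of the weights. For $\ell=1,\dots,L$,
$$
x_{i\ell}=\varphi_\ell(z_{i1},\dots,z_{i,\ell-1},\xi_i),\qquad z_{i\ell}=\sum_{j=1}^N H^{(\ell)}_{ij}x_{j\ell}. \tag{1}
$$
Thus $x_{i1}=\varphi_1(\xi_i)$ is the input. Write $x_i,z_i\in\mathbb R^L$, and let $X$ be the $N\times L$ matrix with rows $x_i$. The notation $\mathsf HX$ means that column $\ell$ is multiplied by $H^{(\ell)}$, and $\mathsf H^{\mathsf T}$ is defined likewise.

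The estimator knows the weights $H$ and observes
$$
y_i=\big(a(z_i,\xi_i)+n_i,\ d(z_i,\xi_i)\big), \tag{2}
$$
where $a$ is vector-valued, $n_i$ is standard Gaussian, and $d$ takes finitely many values. Either part may be absent. The model allows skip connections, neurons with internal states, and observations of intermediate layers.

For independent weights, Manoel *et al.* [3] predicted the MMSE by the replica method. Zou, Zhang and Yang [1], [2] gave a replica analysis, proposed ML-GAMP, and matched the fixed points of its state evolution (SE) with the replica equations. The replica formula was proved for one layer in [4] and for two layers in [5]. Chen and Xia [6] proved it at every depth for smooth bounded activations. SE for independent weights was proved in [7], and a single-layer formula with matrix order parameters appears in [8].

The closest result, [6], is proved by induction: the first $L-1$ layers serve as a prior independent of $H^{(L)}$. With shared weights that prior depends on the measurement matrix, and the induction is unavailable. For shared weights, iterative computations can still be analyzed [10], and there is a non-rigorous replica study of the kinetic Ising model with hidden spins [9]. We know of no earlier proof of a replica formula for nonlinear networks that reuse a matrix across depth.

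### B. Contributions

1) Theorem 1 gives the limiting mutual information for every sharing pattern, under assumptions (A1)–(A3) below. It also gives the MMSE under weak Gaussian side information.

2) Theorem 2 shows that for memoryless layers the matrix formula reduces to a scalar one that does not depend on the sharing pattern. Uniqueness of the SE fixed point is not needed.

3) Theorem 3 gives a message passing estimator for the finite-alphabet *regular* networks defined in Section II-B. It is Bayes-optimal, without side information, when SE has a unique fixed point.

The proof of Theorem 1 treats the whole trajectory of a neuron as one variable. One bound uses the adaptive interpolation of Barbier and Macris [12]. The other uses the cavity scheme of Aizenman, Sims and Starr [13], as applied to inference in [14], [15], together with pinning [16]. Chen and Mourrat [17] likewise use a cavity computation to identify a non-convex free energy with a critical value. Our two bounds meet using concavity in only one of the two matrix parameters.

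## II. The Exact MMSE Estimator: Asymptotic Analysis

### A. Results of the Analysis

Write $A\bullet B=\operatorname{Tr}(A^{\mathsf T}B)$. Let $\Pi$ set to zero the entries $(\ell,k)$ with $\ell\not\sim k$. It preserves the semidefinite order. Put
$$
\mathcal S=\{A\in\mathbb R^{L\times L}:A\succeq0,\ \Pi A=A\}.
$$
Define the layer covariance $\rho\in\mathcal S$ by
$$
\rho=\Pi\,\mathbb E[xx^{\mathsf T}],\qquad x=\varphi(z,\xi),\quad z\sim\mathcal N(0,\rho)\text{ independent of }\xi. \tag{3}
$$
Since $x_\ell$ depends only on $z_{<\ell}$ and $\xi$, this determines the leading blocks of $\rho$ one after another. We assume:

- **(A1)** $|\varphi(z,\xi)|+|a(z,\xi)|\le C|z|+c(\xi)$, where $\mathbb E\,c(\xi)^2<\infty$.
- **(A2)** For $(z,\xi)$ as in (3), the maps $\varphi(\cdot,\xi)$, $a(\cdot,\xi)$ and $d(\cdot,\xi)$ are almost surely continuous at $z$.
- **(A3)** $\rho\succ0$.

For $V,\Gamma\in\mathcal S$ with $V\preceq\rho$, consider the *single-neuron problem*
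$$
\omega\sim\mathcal N(0,\rho-V),\quad z=\omega+\mathcal N(0,V),\quad x=\varphi(z,\xi),\quad r=\Gamma^{1/2}x+\mathcal N(0,I),
$$
with $y$ as in (2) and all noises independent. Set
$$
J(V,\Gamma)=I(z,\xi;\,y,r\mid\omega),\qquad G(V)=\sup_{\Gamma\in\mathcal S}\Big\{J(V,\Gamma)-\tfrac12\Gamma\bullet V\Big\}. \tag{4}
$$

We allow side information $b_i=\Lambda^{1/2}x_i+\mathcal N(0,I)$ with $\Lambda\in\mathcal S$, and define
$$
I_N(\Lambda)=\tfrac1N\,I\big((\xi_i)_i;\,(y_i,b_i)_i\mid H\big).
$$
The original problem is $\Lambda=0$. Let $\mathrm{mmse}_{N,\ell}(\gamma)$ be the per-neuron MMSE of layer $\ell$ when $\Lambda=\gamma e_\ell e_\ell^{\mathsf T}$.

**Theorem 1.** *Assume (A1)–(A3). For every $\Lambda\in\mathcal S$,*
$$
\lim_{N\to\infty}I_N(\Lambda)=\min_{V\in\mathcal S,\ V\preceq\rho}\Big\{G(V)+\tfrac12\Lambda\bullet V\Big\}. \tag{5}
$$
*For all but countably many $\gamma>0$, $\mathrm{mmse}_{N,\ell}(\gamma)\to V_{\ell\ell}$, where $V$ is any minimizer for $\Lambda=\gamma e_\ell e_\ell^{\mathsf T}$. As $\gamma\downarrow0$, this limit tends to*
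$$
\mathrm{mmse}^*_\ell:=\min\{V_{\ell\ell}:V\text{ minimizes }G\}.
$$
*In particular, $\liminf_N\mathrm{mmse}_{N,\ell}(0)\ge\mathrm{mmse}^*_\ell$.*

*Remark 1:* Hidden layers may be noiseless, unbounded or discontinuous. ReLU, sign and quantizer activations are therefore allowed. These lie outside [6] even for independent weights.

*Remark 2:* Side information cannot always be removed from the MMSE statement. Under a global sign symmetry the posterior mean is zero at $\gamma=0$, however informative the data are.

We use two facts about Gaussian channels. Both hold conditionally on other data.

**(F1)** $I(x;\Gamma^{1/2}x+n)$ is concave in $\Gamma\succeq0$, and its gradient is half the expected posterior covariance. Increasing $\Gamma$ is equivalent to adding an observation with independent noise [18].

**(F2)** With $\|\cdot\|$ the $L^2$ norm,
$$
I(u;u+n)\le I(u';u'+n)+\|u'\|\,\|u-u'\|+\tfrac12\|u-u'\|^2 .
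$$
To see (F2), observe $\sqrt{1+\eta}\,u'$ and $\sqrt{1+1/\eta}\,(u-u')$ through two independent unit-noise channels. A linear combination of the outputs is $u$ plus unit noise. So the left side is at most
$$
I(u';u'+n)+\tfrac\eta2\|u'\|^2+\tfrac12(1+1/\eta)\|u-u'\|^2,
$$
and we optimize over $\eta$.

### B. Derivation Details: Regular Networks

Call a network *regular* if $d$ is absent, $\sigma(z,\xi)=(x,a)$ takes values in a finite set $\mathcal A$, and
$$
w(\sigma|z)=\mathbb P_\xi\{\sigma(z,\xi)=\sigma\}
$$
is bounded away from zero on $\mathcal A\times\mathbb R^L$ with bounded derivatives of every order. This subsection does not use (A2) or (A3).

For $\Sigma\succeq0$, put $w_\Sigma(\sigma|z)=\mathbb E\,w(\sigma|z+\mathcal N(0,\Sigma))$, so that $\nabla_\Sigma w_\Sigma=\frac12\nabla_z^2w_\Sigma$. In the single-neuron problem, let $B=\Gamma^{1/2}r$ and
$$
\mathcal Z(\omega,B,y)=\sum_\sigma w_V(\sigma|\omega)\,e^{\,y\cdot a-|a|^2/2+B\cdot x-x^{\mathsf T}\Gamma x/2}.
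$$
Then $m=\nabla_B\log\mathcal Z$ and $\hat s=\nabla_\omega\log\mathcal Z$ are the posterior means of $x$ and $\nabla_z\log w(\sigma|z)$. With $Q=\rho-V$ and $\Psi(V,\Gamma)=\mathbb E\log\mathcal Z$,
$$
\Psi(V,\Gamma)-\tfrac12Q\bullet\Gamma=\tfrac12\mathbb E|a|^2-\big[J(V,\Gamma)-\tfrac12\Gamma\bullet V\big]. \tag{6}
$$
A *fixed point* is a pair $(V,\Gamma)$ satisfying
$$
\rho-V=\Pi\,\mathbb E[mm^{\mathsf T}],\qquad\Gamma=\Pi\,\mathbb E[\hat s\hat s^{\mathsf T}]. \tag{7}
$$
By (F1), the first equation implies that $\Gamma$ attains the supremum in (4).

**Proposition 1.** *Formula (5) holds for regular networks. Its minimum is attained at a fixed point of the network whose observation includes the side information.*

We take $\Lambda=0$ until the end of Step 6.

**Step 1: An interpolating family.**
Fix $V\in\mathcal S$ with $V\preceq\rho$. For $t\in[0,1]$, run (1) with pre-activations $\bar z_i+\mathcal N(0,D)$, where
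$$
\bar z_i=\sqrt t\,(\mathsf HX)_i+\omega_i,\qquad \omega_i\sim\mathcal N(0,(1-t)Q),\qquad D=(1-t)V.
$$
The data are $H$ and all $\omega_i$, $y_i$ and $B_i=\Gamma x_i+\mathcal N(0,\Gamma)$. At $t=0$ we have $N$ independent single-neuron problems. At $(t,\Gamma)=(1,0)$ we have the original problem.

For a candidate $\boldsymbol\sigma\in\mathcal A^N$, compute $\bar z_i(\boldsymbol\sigma)$ from its own matrix $X$. By induction on $\ell$, the network produces $\boldsymbol\sigma$ exactly when each neuron $i$, fed with $\bar z_i(\boldsymbol\sigma)$, would produce $\sigma_i$. These events are independent. Hence, for every sharing pattern,
$$
\mathbb P(\boldsymbol\sigma\mid H,\omega)=\prod_iw_D(\sigma_i|\bar z_i(\boldsymbol\sigma)). \tag{8}
$$

Let $\mathbb E_0$ refer to the null law, under which $y_i\sim\mathcal N(0,I)$ and $B_i\sim\mathcal N(0,\Gamma)$ are independent of each other and of $(H,\omega)$. The density of the data relative to this law is
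$$
Z=\sum_{\boldsymbol\sigma}\prod_iw_D(\sigma_i|\bar z_i)\,e^{\,y_i\cdot a_i-|a_i|^2/2+B_i\cdot x_i-x_i^{\mathsf T}\Gamma x_i/2}.
$$
Put $F_N(t,\Gamma)=\frac1N\mathbb E\log Z=\frac1N\mathbb E_0[Z\log Z]$. Then
$$
F_N(0,\Gamma)=\Psi(V,\Gamma),\qquad F_N(1,0)=\tfrac12\mathbb E|a_1|^2-I_N(0).
$$

Brackets $\langle\cdot\rangle$ denote averages over independent posterior samples, or *replicas*. A replica has the same joint law with the data as the true configuration. With $s_i=\nabla\log w_D(\sigma_i|\bar z_i)$, define the bounded matrices
$$
R_{\alpha\beta}=\frac1N\Pi\sum_ix_i^\alpha x_i^{\beta\mathsf T},\quad
S_{\alpha\beta}=\frac1N\Pi\sum_is_i^\alpha s_i^{\beta\mathsf T},\quad
T=\frac1N\sum_i\frac{\nabla^2w_D}{w_D}(\sigma_i^1|\bar z_i^1).
$$

**Step 2: Self-averaging.**
We claim that, uniformly in $t$, $V$ and bounded $\Gamma$,
$$
\mathbb E\langle|R_{11}-\rho|^4+|T|^4\rangle\le CN^{-2},\qquad\operatorname{Var}(\log Z)=o(N^2). \tag{9}
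$$

Averaging (8) over the independent rows of $(H,\omega)$ gives
$$
\mathbb P(\boldsymbol\sigma)=\prod_iw_\Sigma(\sigma_i|0),\qquad \Sigma=tR_{11}+(1-t)\rho .
$$
Factor $w_\Sigma(\cdot|0)$ into the successive conditional laws of $x_1,\dots,x_L,a$. The factor for $x_\ell$ is Lipschitz in $\Sigma$ and uses only its leading $(\ell-1)\times(\ell-1)$ block. So, given the earlier layers, the entries of the next layer are independent, with laws that are Lipschitz in the empirical distribution of the earlier layers.

By induction and (3), the empirical distribution of $\boldsymbol\sigma$ is within $O(N^{-1/2})$ of $w_\rho(\cdot|0)$ in $L^4$. This proves the bound on $R_{11}$ and shows that $\mathbb E|a_1|^2\to\mathbb E|a|^2$.

Given $\boldsymbol\sigma$, the rows of $(H,\omega)$ are independent. Their densities relative to the Gaussian law are $w_D(\sigma_i|\bar z_i)/w_\Sigma(\sigma_i|0)$, which are bounded above and below. The terms of $T$ are therefore conditionally independent, with means $(\nabla^2w_\Sigma/w_\Sigma)(\sigma_i|0)$. Since $\sum_\sigma\nabla^2w_\rho(\sigma|0)=0$, the bound on $T$ follows.

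As a function of the data, standardized under the null law, $\log Z$ is $C\sqrt N$-Lipschitz. The Gaussian Poincaré inequality survives a change of density that is bounded above and below, and it tensorizes. Thus $\operatorname{Var}(\log Z\mid\boldsymbol\sigma)\le CN$.

To control $\mathbb E[\log Z\mid\boldsymbol\sigma]$, suppose that $\boldsymbol\sigma$ and $\boldsymbol\sigma'$ differ at $\epsilon N$ neurons. In each row, the two conditional densities depend on at most $3L$ Gaussian coordinates. If $\sigma_i=\sigma_i'$, they are within $C\sqrt\epsilon$ in total variation. A maximal coupling of these coordinates then has mean square distance at most $C\epsilon^{1/4}$. The remaining rows and the observations contribute at most $C\epsilon N$ in total. The two conditional means therefore differ by at most $CN\epsilon^{1/8}$.

The conditional mean is invariant under permutations of the neurons, and the empirical distribution concentrates. This proves (9).

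**Step 3: Concentration of the overlap.**
Fix $t$, and write $\bar R(\Gamma)=\mathbb E\langle R_{12}\rangle$ and $\bar S(t,\Gamma)=\mathbb E\langle S_{12}\rangle$. Up to $\Pi$, both are second moments of posterior means of variables that do not depend on $\Gamma$. By (F1) and Jensen's inequality, both are positive semidefinite and increasing in $\Gamma$.

For fixed $\delta>0$, put $\eta=\operatorname{Tr}[\bar R(\Gamma+\delta I)-\bar R(\Gamma)]$. We claim that, uniformly in $t$ and bounded $\Gamma$,
$$
\mathbb E\langle|R_{12}-\bar R|\rangle\le C\sqrt\eta+o(1). \tag{10}
$$
Related estimates appear in [19]. We need this form because we will perturb only along $I$.

Let $\lambda$ be the largest eigenvalue of the posterior covariance of $X$. An additional channel of strength $\delta I$ reduces the total MMSE by $N\eta$. A linear estimator already achieves a reduction of $\mathbb E[\delta\lambda^2/(1+\delta\lambda)]\ge\mathbb E\lambda-1/\delta$. Hence
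$$
\mathbb E\langle|R_{12}-\langle R_{12}\rangle|^2\rangle\le C\,\mathbb E\lambda/N\le C\eta+C/(\delta N).
$$

Next take $A\in\mathcal S$ with $A\preceq I$. For $0\le u\le\delta$, observe $B_i(u)=B_i+uAx_i+A^{1/2}W_i(u)$, where the $W_i$ are independent Brownian motions. The posterior mean $M_u$ of $X$ is a martingale, and $\mathbb E\|M_u-M_0\|_F^2\le N\eta$. Itô's formula gives
$$
\log Z_\delta-\log Z_0=\tfrac12\int_0^\delta A\bullet M_u^{\mathsf T}M_u\,du+\mathcal M,
$$
where the martingale term $\mathcal M$ has variance at most $C\delta N$. So $A\bullet\langle R_{12}\rangle$ is within $C\sqrt\eta+o(1)$ in $L^1$ of $2(\log Z_\delta-\log Z_0)/(\delta N)$, which concentrates by (9). Finitely many such $A$ span the linear hull of $\mathcal S$, and (10) follows.

**Step 4: Upper bound on the information.**
The Gaussian vectors $\bar z_i(\boldsymbol\sigma^1)$ and $\bar z_i(\boldsymbol\sigma^2)$ have cross-covariance $tR_{12}+(1-t)Q$. Differentiate $\mathbb E_0[Z\log Z]$ using Gaussian integration by parts and the heat equation for $w_D$:
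$$
\partial_tF_N=\tfrac12\mathbb E\langle(R_{12}-Q)\bullet S_{12}\rangle+\tfrac12\mathbb E\big[(1+\log Z)\langle(R_{11}-\rho)\bullet T\rangle\big].
$$
Differentiating $\mathbb E_0Z=1$ in the same way gives $\mathbb E\langle(R_{11}-\rho)\bullet T\rangle=0$. We may therefore center $\log Z$, and the last term is $o(1)$ by (9). Also, $\nabla_\Gamma F_N=\frac12\bar R$ by (F1).

For $\epsilon>0$, solve
$$
\Gamma_\epsilon(t)=\epsilon I+\int_t^1\bar S(u,\Gamma_\epsilon(u))\,du .
$$
For fixed $N$, $\bar S$ is continuous, and Lipschitz in $\Gamma$, so Picard iteration converges. The solution is bounded uniformly in $N$. Since $\bar S$ is increasing, each Picard iterate, and hence the solution, satisfies
$$
\Gamma_{\epsilon+\delta}(t)\succeq\Gamma_\epsilon(t)+\delta I .
$$
Along this path, $\eta\le\operatorname{Tr}\bar R(\Gamma_{\epsilon+\delta}(t))-\operatorname{Tr}\bar R(\Gamma_\epsilon(t))$. The right side telescopes, so its average over $\epsilon\in[\epsilon_0,2\epsilon_0]$ is at most $C\delta/\epsilon_0$.

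The derivative along the path is
$$
\frac d{dt}F_N(t,\Gamma_\epsilon(t))=-\tfrac12Q\bullet\bar S+\tfrac12\mathbb E\langle(R_{12}-\bar R)\bullet S_{12}\rangle+o(1).
$$
Integrate over $t$, average over $\epsilon$, and apply (10):
$$
F_N(1,0)\ge\inf_{\Gamma\in\mathcal S}\big\{\Psi(V,\Gamma)-\tfrac12Q\bullet\Gamma\big\}-C\epsilon_0-C\sqrt{\delta/\epsilon_0}-o(1).
$$
Let $N\to\infty$, then $\delta\to0$, then $\epsilon_0\to0$. By (6),
$$
\limsup_NI_N(0)\le G(V)\quad\text{for every }V\in\mathcal S\text{ with }V\preceq\rho. \tag{11}
$$

**Step 5: Adding one neuron.**
Put $\kappa=1/(N+1)$. The *cavity network* is the network of Step 1 with $t=N\kappa$, $V=\rho$ and $\Gamma=0$. Its weights have variance $\kappa$, and its kernel is $w_{\kappa\rho}$. From now on take $s_i=\nabla\log w(\sigma_i|\bar z_i)$, a change of order $\kappa$, and put $\theta_i=(x_i,s_i)$.

*Pinning.* In the cavity network and in the original networks, also reveal $y_i'=\theta_i+\mathcal N(0,I)$ for $i\le K$. This changes $\log Z$ by $O(K)$ in $L^2$, so (9) still holds for fixed $K$.

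Let $\mathcal F_K$ be the data of the pinned cavity network, and let $\mu_K=\mathbb E[\theta_N|\mathcal F_K]$. Then
$$
\operatorname{Cov}(\theta_N,\theta_{K+1}|\mathcal F_K)=\operatorname{Cov}(\mu_{K+1}-\mu_K,\,y'_{K+1}|\mathcal F_K).
$$
The mean square of this matrix is at most $C\,\mathbb E|\mu_{K+1}-\mu_K|^2$, and these martingale increments have a bounded sum.

Take $K$ uniform on $\{0,\dots,j-1\}$, and let $\lambda$ now be the largest eigenvalue of the posterior covariance of $(\theta_i)_i$. Bounding $\lambda$ by the Frobenius norm and using exchangeability,
$$
\mathbb E(\lambda/N)^2\le C/j+Cj/N. \tag{12}
$$

Let $f_K(N)$ be $\mathbb E\log Z$ for the original network with $K$ pins. For every $j$, Cesàro averaging gives
$$
\limsup_NF_N(1,0)\le\limsup_N\mathbb E_K[f_K(N+1)-f_K(N)].
$$
Choose $N_j$ for which the increment is within $1/j$ of this upper limit. Take $N_j$ so large that every error below that vanishes for fixed $K$ is at most $1/j$. All limits are now taken as $j\to\infty$ along $N=N_j$.

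In the cavity network, redefine $Q,V,\Gamma$ as the random matrices
$$
Q=\langle R_{12}\rangle,\qquad V=\langle R_{11}\rangle-Q,\qquad\Gamma=\langle S_{12}\rangle .
$$
They are bounded and lie in $\mathcal S$. By (9) and (12), the differences $R_{11}-\rho$, $R_{12}-Q$ and $S_{12}-\Gamma$, as well as $T$, tend to zero in probability.

*Two extensions.* Adding a neuron $0$ gives the original network of width $N+1$. Adding instead independent weights $H'$ of variance $\kappa/N$ gives the original network of width $N$. By (8), their partition functions are $Z\langle Y^+\rangle$ and $Z\langle Y^-\rangle$, where
$$
Y^+=\sum_{\sigma_0}w(\sigma_0|z_0)\,e^{\,y_0\cdot a_0-|a_0|^2/2}\,P(\delta^+),\qquad Y^-=P(\delta^-),
$$
$$
P(\delta)=\prod_{i=1}^N\frac{w(\sigma_i|\bar z_i+\delta_i)}{w_{\kappa\rho}(\sigma_i|\bar z_i)}.
$$
Here $z_{0\ell}=\sum_{i=0}^NH^{(\ell)}_{0i}x_{i\ell}$, $\delta^+_{i\ell}=H^{(\ell)}_{i0}x_{0\ell}$, and $\delta^-_i=(\mathsf H'X)_i$. For $i\le K$, the factor also contains the ratio of the pin likelihoods at $\bar z_i+\delta_i$ and $\bar z_i$.

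Let $\mathbb E'$ integrate over the new weights and over $y_0\sim\mathcal N(0,I)$. The $\delta_i$ are independent with covariance $\kappa\Sigma$, where $\Sigma=\Pi(x_0x_0^{\mathsf T})$ for $\delta^+$ and $\Sigma=R_{11}$ for $\delta^-$. Every fixed moment of each factor is $1+O(1/N)$. For pinned factors the constant is at most $Ce^{C|y_i'|}$, which has all moments. So all moments of $Y^\pm$ are bounded.

The heat equation gives
$$
\mathbb E'P(\delta)=\exp\big(\tfrac12(\Sigma-\rho)\bullet T\big)+O(1/N).
$$
By (3), $\sum_{\sigma_0}w_{R_{11}}(\sigma_0|0)\,\Pi(x_0x_0^{\mathsf T})=\rho+O(|R_{11}-\rho|)$. Therefore
$$
\mathbb E'Y^\pm=1+O\big(|R_{11}-\rho|\,|T|+|T|^2+1/N\big),
$$
and the error is $O(1/N)$ in $L^2$ by (9).

The two extensions change $\mathbb E\log Z$ by
$$
\mathbb E\mathbb E'\big[\langle Y^\pm\rangle\log\langle Y^\pm\rangle\big]+\mathbb E\big[(\mathbb E'\langle Y^\pm\rangle-1)\log Z\big].
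$$
Since $\mathbb E\mathbb E'\langle Y^\pm\rangle=1$, we may center $\log Z$. The second term is then $o(1)$ by (9).

*The main terms.* Taylor expansion, the identity $\nabla^2\log w=\nabla^2w/w-ss^{\mathsf T}$, and $T\to0$ give
$$
\log P(\delta)=\sum_is_i\cdot\delta_i-\tfrac12\Sigma\bullet S_{11}+o(1)
$$
in probability. By the moment bounds, dropping the $o(1)$ changes $Y^\pm$ by $o(1)$ in $L^2$. The same is true of dropping the term $i=0$ from $z_0$.

For $Y^+$, the sum equals $x_0\cdot h$, where $h_\ell=\sum_iH^{(\ell)}_{i0}s_{i\ell}$. The Gaussian fields $z_0(\boldsymbol\sigma)$ and $h(\boldsymbol\sigma)$ are independent, because one uses the new rows and the other the new columns. Their cross-covariances between replicas are $R_{12}$ and $S_{12}$, up to $O(1/N)$. For $Y^-$, the sum is a Gaussian field $\zeta(\boldsymbol\sigma)$ with cross-covariance $R_{12}\bullet S_{12}+O(1/N)$.

For each such field $g$, the cross-covariance concentrates under $\langle\cdot\rangle$. Hence the jointly Gaussian vectors
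$$
\langle g\rangle,\qquad g(\boldsymbol\sigma^1)-\langle g\rangle,\qquad g(\boldsymbol\sigma^2)-\langle g\rangle
$$
are asymptotically uncorrelated. Expanding the square with two replicas shows that, inside $\langle Y^\pm\rangle$, we may integrate out $g-\langle g\rangle$ as though it were independent of $\langle g\rangle$, with an $L^2$ error of $o(1)$. With $\omega=\langle z_0\rangle$ and $B=\langle h\rangle$, this gives
$$
\langle Y^+\rangle=\mathcal Z(\omega,B,y_0)+o(1),\qquad\langle Y^-\rangle=e^{\langle\zeta\rangle-Q\bullet\Gamma/2}+o(1). \tag{13}
$$
Up to $o(1)$, the covariances of $\omega$, $B$ and $\langle\zeta\rangle$ are $Q$, $\Gamma$ and $Q\bullet\Gamma$.

Pass to a subsequence along which $(Q,V,\Gamma)$ converges in law. In the limit $Q+V=\rho$, and
$$
\limsup_NF_N(1,0)\le\mathbb E\big[\Psi(V,\Gamma)-\tfrac12Q\bullet\Gamma\big]. \tag{14}
$$

**Step 6: The limit is a fixed point.**
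The data of the network of width $N+1$ have density $\langle Y^+\rangle$ relative to $\mathbb E\mathbb E'$. This density is bounded in $L^2$, so convergence in probability carries over to that network.

Insert the bounded function $\theta_0$ into the sum defining $Y^+$. The argument for (13) then shows that the posterior mean of $\theta_0$ is $(m,\hat s)(\omega,B,y_0)+o(1)$. For the old neurons,
$$
\frac1N\sum_i\big|\langle(\theta_i-\langle\theta_i\rangle)Y^+\rangle\big|^2\le\frac\lambda N\langle(Y^+)^2\rangle\to0,
$$
and the shift $\delta_i^+$ changes $s_i$ by $O(|\delta_i^+|)$. By (13), $\langle Y^+\rangle$ is bounded away from zero in probability. Hence the posterior-mean overlaps $(Q^+,\Gamma^+)$ of the larger network equal $(Q,\Gamma)+o(1)$.

Neuron $0$ is exchangeable with all unpinned neurons. Let $\mathcal T(Q,\Gamma)$ denote the pair of right sides in (7). For every bounded continuous function $A$ with values in pairs of matrices, exchangeability gives in the limit
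$$
\mathbb E\big[A(Q,\Gamma)\bullet\big(\mathcal T(Q,\Gamma)-(Q,\Gamma)\big)\big]=0 .
$$
Take $A=\mathcal T-\mathrm{id}$. It follows that the limit satisfies (7) almost surely. By (6) and (14), $\liminf_NI_N(0)\ge\mathbb E\,G(V)$. Together with (11), this proves the proposition for $\Lambda=0$.

For general $\Lambda$, append $\Lambda^{1/2}x$ to $a$. This replaces $J(V,\Gamma)$ by $J(V,\Gamma+\Lambda)$. The new supremum in (4) is at most $G(V)+\frac12\Lambda\bullet V$. At a fixed point of the new network, $\Gamma+\Lambda$ is stationary, so equality holds by concavity. ∎

### C. Derivation Details: General Networks

**Step 1: Remove the discrete output.**
Embed the alphabet of $d$ in $\mathbb R$ and replace $d$ by $\beta d+\mathcal N(0,1)$. This changes $I_N$ and $J$ by at most the conditional entropy of $d$ given its noisy version. By Fano's inequality, that entropy tends to zero as $\beta\to\infty$, uniformly in the law of $d$. We may therefore assume that $d$ is absent.

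**Step 2: Approximate by a regular network.**
Assumption (A2) gives convergence in probability, and (A1) gives uniform integrability, in the following statement.

**(S)** Let $(z,\xi)$ have the law (3), and let $z'$ be any random vector on the same space. As $\mathbb E|z'_{<\ell}-z_{<\ell}|^2\to0$, we have $\mathbb E|\varphi_\ell(z',\xi)-\varphi_\ell(z,\xi)|^2\to0$, uniformly over the joint laws. The same holds for $a$, with the whole vector $z$.

Apply Gram–Schmidt to the successive inputs of each weighting matrix. Each new direction produces a fresh Gaussian vector. Thus $z_i=K_Ng_i$, where the $g_i$ are i.i.d. standard Gaussian vectors independent of the $\xi_i$, and $K_N$ is a Cholesky factor of $\Pi(X^{\mathsf T}X)/N$.

Let $K_\infty$ be the Cholesky factor of $\rho$. Induction on $\ell$, using (S) and the law of large numbers, gives $K_N\to K_\infty$ in probability and $\mathbb E|z_1-K_\infty g_1|^2\to0$. The uniform integrability needed here comes from
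$$
\|X\|_F^2\le C\big(1+\max_\ell\|H^{(\ell)}\|\big)^{2L}\sum_ic(\xi_i)^2 .
$$

Define an $\epsilon$-network by three modifications:

- Evaluate $\varphi$ and $a$ at $z+\mathcal N(0,\epsilon^2I)$.
- Round each output toward zero onto the grid $\epsilon\mathbb Z\cap[-1/\epsilon,1/\epsilon]$.
- Independently replace each output, with probability $\epsilon^3$, by a uniform grid point.

This network is regular. Run it with the same $H$ and $\xi$ as the original. The operator norms of the weights are bounded outside an event of exponentially small probability. So (S) and induction on $\ell$ give
$$
\lim_{\epsilon\to0}\limsup_N\mathbb E\big[|x_1^\epsilon-x_1|^2+|a_1^\epsilon-a_1|^2\big]=0 .
$$
Consequently $\rho^\epsilon\to\rho$, and (F2) gives $\limsup_N|I_N^\epsilon(\Lambda)-I_N(\Lambda)|\to0$.

**Step 3: Pass to the limit in the formula.**
By (S) and (F2), $J$ is continuous. Likewise $J^\epsilon(V^\epsilon,\Gamma)\to J(V,\Gamma)$ whenever $V^\epsilon\to V$, uniformly for bounded $\Gamma$. Hence $G$ is lower semicontinuous, the minimum in (5) exists, and the lower limit of the $\epsilon$-minima is at least this minimum.

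For the reverse inequality, first suppose $V\succ0$. Choose scalar multiples $V^\epsilon\to V$ with $V^\epsilon\preceq\rho^\epsilon$. Since $J^\epsilon\le C+\frac L2\log(1+C|\Gamma|)$, the suprema are attained in a common bounded set. So $G^\epsilon(V^\epsilon)\to G(V)$.

It remains to approximate a singular $V$ by positive definite matrices while increasing $G$ by an arbitrarily small amount. The function $J$ is increasing in $V$, since a smaller $V$ reveals more of $z$. Also $\frac d{du}J(V,u\Gamma)\le L/(2u)$ by (F1). These two facts give
$$
G((1-\delta)V)\le G(V)+\tfrac L2\log\tfrac1{1-\delta}.
$$
By (A3), we may thus assume $V\prec\rho$.

Let $\Delta=\operatorname{diag}(\eta_1,\dots,\eta_L)\succ0$ be small. In the problem with parameter $V+\Delta$, write $z=z'+\Delta^{1/2}W$, where $W$ is standard Gaussian and independent of $(\omega,z',\xi)$. Let $x',a'$ be evaluated at $z'$. By the chain rule,
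$$
\begin{aligned}
J(V+\Delta,\Gamma)-J(V,\Gamma)&=I(W;y,r\mid\omega)\le I(W;y,r\mid z',\xi)\\
&\le\tfrac12\mathbb E|a-a'|^2+\tfrac12\Gamma\bullet\mathbb E[(x-x')(x-x')^{\mathsf T}].
\end{aligned}
$$
Choose $\eta_L,\eta_{L-1},\dots,\eta_1$ in that order. Since $x_\ell$ uses only $z_{<\ell}$, (S) lets us ensure $\mathbb E|x_\ell-x_\ell'|^2\le\eta_\ell/L$ for every $\ell$. Then $\mathbb E[(x-x')(x-x')^{\mathsf T}]\preceq\Delta$, and
$$
G(V+\Delta)\le G(V)+\tfrac12\mathbb E|a-a'|^2 .
$$
The last term is arbitrarily small. This proves (5).

**Step 4: The MMSE.**
The concave function $\gamma\mapsto I_N(\gamma e_\ell e_\ell^{\mathsf T})$ has derivative $\frac12\mathrm{mmse}_{N,\ell}(\gamma)$. These derivatives converge wherever the limit is differentiable, which excludes only countably many $\gamma>0$. Every minimizer in (5) supplies the supergradient $\frac12V_{\ell\ell}$, and this identifies the limit.

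As $\gamma\downarrow0$, limit points of minimizers minimize $G$, by lower semicontinuity. Their $(\ell,\ell)$ entries are at most $\mathrm{mmse}^*_\ell$ by concavity, so they equal it. Finally, side information cannot increase the MMSE. Theorem 1 is proved. ∎

## III. Memoryless Layers: Sharing Has No Effect

### A. Results of the Analysis

Call the network *memoryless* if the following hold:

- $\xi=(\tau,\xi^1,\dots,\xi^{L+1})$ has independent components.
- The *label* $\tau$ takes finitely many values and is observed exactly.
- The rest of the observation splits into blocks $y^1,\dots,y^{L+1}$.
- Both $x_\ell$ and the noiseless part of $y^\ell$ depend only on $(z_{\ell-1},\xi^\ell,\tau)$.

Here $z_0$ and $x_{L+1}$ are absent. The real, equal-width ML-GLM of [1] has a constant label and only the block $y^{L+1}$.

The diagonal entries $\rho_{\ell\ell}$ do not depend on the sharing pattern. For scalars $v$ and $\gamma$, let $z_{\ell-1}=\omega+\mathcal N(0,v)$ with $\omega\sim\mathcal N(0,\rho_{\ell-1,\ell-1}-v)$, and put
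$$
J_\ell(v,\gamma)=I\big(z_{\ell-1},\xi^\ell;\ y^\ell,\sqrt\gamma\,x_\ell+n\mid\omega,\tau\big).
$$
The function $J_1$ does not depend on $v$, and $J_{L+1}$ does not depend on $\gamma$. For $0\le v_\ell\le\rho_{\ell\ell}$, define
$$
g(v)=J_{L+1}(v_L)+\sum_{\ell=1}^L\sup_{\gamma\ge0}\Big\{J_\ell(v_{\ell-1},\gamma)-\tfrac12\gamma v_\ell\Big\}.
$$

**Theorem 2.** *Consider a memoryless network satisfying (A1) and (A2), in which no $x_\ell$ is almost surely a function of $\tau$. For every sharing pattern and every diagonal $\Lambda\succeq0$,*
$$
\lim_NI_N(\Lambda)=\operatorname{Ent}(\tau)+\min_v\Big\{g(v)+\tfrac12\sum_\ell\Lambda_{\ell\ell}v_\ell\Big\},
$$
*where $\operatorname{Ent}$ is Shannon entropy. In particular, neither this limit nor any $\mathrm{mmse}^*_\ell$ depends on the sharing pattern.*

*Remark 3:* The layers need not be centered. With ReLU activations and shared weights, different layers are correlated and $\rho$ is not diagonal. The conclusion still holds.

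*Remark 4:* For noiseless linear layers and a Gaussian input, the theorem reflects the fact that $H^L$ and a product of $L$ independent Gaussian matrices have the same limiting singular values (see [11]).

### B. Derivation Details

**Step 1: Correlated errors do not lower the objective.**
Given $V$, write $AVA^{\mathsf T}=\operatorname{diag}(v)$, where $A$ is unit lower triangular and $\Pi A=A$. Then
$$
v_\ell=\operatorname{Var}(z_\ell\mid\omega,z_{<\ell})\le V_{\ell\ell}.
$$
In (4), choose $\Gamma=A^{\mathsf T}\operatorname{diag}(\gamma)A$. Then $\Gamma\bullet V=\sum_\ell\gamma_\ell v_\ell$, and $r$ is equivalent to the observations $r_\ell=\sqrt{\gamma_\ell}(Ax)_\ell+n_\ell$. With $o_\ell=(y^\ell,r_\ell)$, the chain rule gives
$$
\begin{aligned}
J(V,\Gamma)-\operatorname{Ent}(\tau)&=\sum_{\ell=1}^{L+1}I(z,\xi;o_\ell\mid\omega,\tau,o_{<\ell})\\
&\ge\sum_{\ell=1}^{L+1}I(z,\xi;o_\ell\mid\omega,\tau,o_{<\ell},z_{<\ell-1},\xi^{<\ell}).
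\end{aligned}
$$
The inequality holds because the added variables are functions of $(z,\xi)$.

Under the last conditioning, $x_{<\ell}$ is known and can be subtracted from $r_\ell$. The variable $z_{\ell-1}$ is Gaussian with variance $v_{\ell-1}$ about a Gaussian mean. So the $\ell$-th term is $J_\ell(v_{\ell-1},\gamma_\ell)$. Optimizing over $\gamma$ gives
$$
G(V)\ge\operatorname{Ent}(\tau)+g(v). \tag{15}
$$

**Step 2: Equality for diagonal $V$.**
Suppose $V=\operatorname{diag}(v)\preceq\rho$. The layers are then independent given $(\omega,\tau)$. For diagonal $\Gamma$ they remain independent under the posterior, so $\nabla_\Gamma J$ is diagonal there. By concavity, $J(V,\Gamma)\le J(V,\operatorname{diag}\Gamma)$ for every $\Gamma$. Hence the supremum in (4) may be restricted to diagonal matrices, and (15) is an equality.

**Step 3: Diagonal matrices are feasible.**
Let $u_\ell(v)=\mathbb E\operatorname{Var}(x_\ell\mid\omega,\tau)$ in the scalar problem. We claim that
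$$
v_\ell\le u_\ell(v_{\ell-1})\ \text{ for all }\ell\quad\Longrightarrow\quad\operatorname{diag}(v)\preceq\rho. \tag{16}
$$
Suppose the conclusion holds for the leading block of size $\ell-1$. Then we can write $z_{<\ell}=\omega+\mathcal N(0,\operatorname{diag}(v_{<\ell}))$. Given $(\omega,\tau)$, the variables $x_1,\dots,x_\ell$ are independent. Therefore
$$
\mathbb E[x_{\le\ell}x_{\le\ell}^{\mathsf T}]\succeq\operatorname{diag}\big(u_k(v_{k-1})\big)_{k\le\ell}\succeq\operatorname{diag}(v_{\le\ell}).
$$
Applying $\Pi$ completes the induction.

The hypothesis on $x_\ell$ gives $u_1>0$, and $u_\ell(v)>0$ for $v>0$. Taking equality in (16) therefore proves (A3).

Given any $v$, define successively $v'_\ell=\min\{v_\ell,u_\ell(v'_{\ell-1})\}$. This vector is feasible by (16). We check term by term that $g(v')\le g(v)$, using that each $J_\ell$ increases in $v$. If $v'_\ell=v_\ell$, this monotonicity suffices. Otherwise, (F1) shows that the $\ell$-th supremum is attained at $\gamma=0$, so it is at most $J_\ell(v_{\ell-1},0)$.

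Theorem 1 and (15) now give one inequality in Theorem 2. Step 2, applied to $v'\le v$, gives the other. The statement about $\mathrm{mmse}^*_\ell$ follows by taking right derivatives at $\Lambda=0$. ∎

## IV. A Message Passing Algorithm

### A. Description of the Algorithm

Consider a regular network. The functions $m$ and $\hat s$ of Section II-B act row by row. These functions, and the single-neuron expectations, use the current values of $(V,\Gamma)$.

> **Algorithm 1.** Set the $N\times L$ matrices $M,\hat S,\Omega,B$ to zero, and set $V=\rho$ and $\Gamma=0$. Repeat:
>
> *Backward:* $\ \hat S\leftarrow\hat s(\Omega,B,y);\quad\Gamma\leftarrow\Pi\,\mathbb E[\hat s\hat s^{\mathsf T}];\quad B\leftarrow\mathsf H^{\mathsf T}\hat S+M\Gamma.$
>
> *Forward:* $\ M\leftarrow m(\Omega,B,y);\quad V\leftarrow\rho-\Pi\,\mathbb E[mm^{\mathsf T}];\quad\Omega\leftarrow\mathsf HM-\hat SV.$

The deterministic recursion for $(V,\Gamma)$ is the SE. Each iteration uses $2L$ matrix–vector products.

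For a memoryless network with independent weights, $V$ and $\Gamma$ are diagonal. We may then update one column at a time, backward for $\ell=L,\dots,1$ and forward for $\ell=1,\dots,L$. This is the scalar-variance ML-GAMP of [1], with the initialization above and with its variances taken from SE.

**Theorem 3.** *Consider a regular network satisfying (A2) and (A3).*

*(a) After any fixed number of iterations of Algorithm 1, the mean square error of column $\ell$ of $M$ converges to the current $V_{\ell\ell}$ as $N\to\infty$. The SE converges to a fixed point $(V^\infty,\Gamma^\infty)$. If (7) has only one solution, then*
$$
\lim_N\mathrm{mmse}_{N,\ell}(0)=V^\infty_{\ell\ell}\quad\text{for every }\ell .
$$

*(b) Suppose the network also satisfies the hypotheses of Theorem 2. Then ML-GAMP has the same SE for every sharing pattern. If that SE has a unique fixed point, the error of ML-GAMP tends to $\lim_N\mathrm{mmse}_{N,\ell}(0)$ for every pattern, when $N\to\infty$ first and the number of iterations second.*

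*Remark 5:* When there are several fixed points, the algorithm reaches the least informative one, whereas (5) selects a minimizer of $G$. Agreement of the fixed point equations does not by itself imply optimality.

### B. Derivation Details

We use the master theorem of Yang [10]. It concerns a fixed finite computation that starts from vectors with i.i.d. Gaussian coordinates. The computation may apply polynomially bounded coordinatewise maps, and may multiply, with reuse, by independent i.i.d. $\mathcal N(0,1/N)$ matrices and their transposes.

The theorem states that empirical averages of polynomially bounded functions converge almost surely to expectations in a scalar model. In that model a product $Hu$ is represented by
$$
\widehat{Hu}+\sum_v v\;\mathbb E\big[\partial u/\partial\widehat{H^{\mathsf T}v}\big],
$$
where the sum runs over earlier products $H^{\mathsf T}v$. Products by $H^{\mathsf T}$ are represented symmetrically. The hatted variables are centered Gaussian, independent of the initial variables, and satisfy $\mathbb E[\widehat{Hu}\,\widehat{Hu'}]=\mathbb E[uu']$. Hatted variables of different matrices are independent, with $H$ and $H^{\mathsf T}$ counted as different. Expected derivatives are understood through Gaussian integration by parts.

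The network followed by the algorithm is such a computation. Indeed, $\xi$ can be generated from a Gaussian variable, and $\varphi,a,m,\hat s$ are bounded.

**Step 1: State evolution.**
We show by induction that a row of $(\Omega,B)$, jointly with $(z,\xi,y)$, is represented by the single-neuron problem at the current $(V,\Gamma)$, with
$$
\omega=\widehat{\mathsf HM},\qquad B=\Gamma x+\widehat{\mathsf H^{\mathsf T}\hat S}.
$$
This holds initially.

In a forward update, $\Pi\,\mathbb E\,\partial_Bm$ is the new $V$. So the correction $\hat SV$ leaves only the Gaussian term. Its covariance and its cross-covariance with $z$ both equal $\Pi\,\mathbb E[mm^{\mathsf T}]$, as required.

In a backward update, the derivative with respect to the true $z$ acts on $w$. Hence
$$
\mathbb E\,\partial_z\hat s=\mathbb E[\hat s\,(\nabla\log w)^{\mathsf T}]=\mathbb E[\hat s\hat s^{\mathsf T}].
$$
Also $\mathbb E\,\partial_\omega\hat s=-\mathbb E[\hat s\hat s^{\mathsf T}]$, because $\mathbb E[\nabla^2_\omega\mathcal Z/\mathcal Z]=0$. After $M\Gamma$ is added, the new $B$ is $\Gamma x$ plus independent $\mathcal N(0,\Gamma)$ noise. This completes the induction and gives the stated errors.

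**Step 2: Convergence and optimality.**
Increasing $(\rho-V,\Gamma)$ makes the single-neuron observation more informative, and so increases both right sides of (7). The bounded sequence $(\rho-V,\Gamma)$ therefore increases from $(0,0)$. By continuity its limit is a fixed point, and by monotonicity it is the least one.

Suppose the fixed point is unique. For $\Lambda=\gamma e_\ell e_\ell^{\mathsf T}$, Proposition 1 supplies a minimizer that is a fixed point with side information. As $\gamma\downarrow0$, it converges to the unique solution of (7). Thus $\mathrm{mmse}^*_\ell=V^\infty_{\ell\ell}$. Theorem 1 bounds the MMSE from below by this value, and the algorithm bounds it from above. This proves (a).

**Step 3: ML-GAMP with shared weights.**
The induction of Step 1 applies equally to updates of one column at a time. In ML-GAMP, the representations of $m_\ell$ and $\hat s_{\ell-1}$ involve only the hatted variables of three products:
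$$
H^{(\ell-1)}x_{\ell-1},\qquad H^{(\ell-1)}m_{\ell-1},\qquad H^{(\ell)\mathsf T}\hat s_\ell .
$$
Their joint law does not depend on the sharing pattern. Every additional correction term that sharing would create has a zero derivative as its coefficient. So the SE is the one for independent weights, and it is again monotone.

If its fixed point is unique, Step 2 identifies the limiting error with $\mathrm{mmse}^*_\ell$ for independent weights. By Theorems 1 and 2, this value is a lower bound for every pattern. This proves (b). ∎

## V. Examples

*Example 1: A repeated channel with quantization.* Take a binary input, one or more layers with additive Gaussian noise, and a last layer with Gaussian noise followed by a finite quantizer. With two layers this is the real-valued version of the first experiment in [1]. By Theorem 2, passing through the same channel matrix at every hop gives the same limiting information, and the same $\mathrm{mmse}^*_\ell$, as passing through independent matrices.

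*Example 2: Hidden spins.* Take one matrix and independent uniform initial spins, and let
$$
\mathbb P(x_{\ell+1}=\pm1\mid z_\ell)=\frac{e^{\pm\beta z_\ell}}{2\cosh\beta z_\ell}.
$$
Let the label $\tau$ decide whether a spin is observed. This is a kinetic Ising model with hidden spins, of the kind studied in [9]. Theorem 2 gives the entropy of the observed trajectories, at every temperature and every fixed horizon, using equal-time order parameters only.

*Example 3: Sharing matters when neurons have memory.* Let $x_1\sim\mathcal N(0,1)$, $x_2=z_1$ and $a=\sqrt\beta\,(z_1+z_2)$. Then
$$
J(V,\Gamma)=\tfrac12\log\det\big(I+\operatorname{diag}(1,V)\,P\big),\qquad P=\operatorname{diag}(\Gamma,0)+\beta\,(0,1,1)^{\mathsf T}(0,1,1).
$$
As a consistency check, expand the stationary point of (4) for small $\beta$. To first order, $\Gamma_{11}=2\beta$ and $\Gamma_{22}=\beta$. The entry $\Gamma_{12}$ equals $\beta$ for shared weights and $0$ for independent weights. To second order, the two values of the information are
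$$
\beta-\tfrac{13}4\beta^2\qquad\text{and}\qquad\beta-\tfrac{11}4\beta^2 .
$$
These agree with the limiting moments of the squared singular values, which are $(2,13)$ for $H+H^2$ and $(2,11)$ for $(I+H^{(2)})H^{(1)}$.

## VI. Conclusions

Under (A1)–(A3), a single min–sup formula gives the limiting mutual information of a fixed-depth ML-GLM for every way of sharing its Gaussian weights. For memoryless layers the formula is scalar and does not depend on the sharing. For regular networks whose SE has a unique fixed point, message passing attains the MMSE. Depth growing with the width, symmetric or non-Gaussian weights, and the MMSE without side information outside Theorem 3 are not treated here.

## References

[1] Q. Zou, H. Zhang, and H. Yang, "Estimation for high-dimensional multi-layer generalized linear model – Part II: The ML-GAMP estimator," arXiv:2007.09827, 2020.

[2] H. Zhang, Q. Zou, and H. Yang, "Estimation for high-dimensional multi-layer generalized linear model – Part I: The exact MMSE estimator," preprint, 2020.

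[3] A. Manoel, F. Krzakala, M. Mézard, and L. Zdeborová, "Multi-layer generalized linear estimation," arXiv:1701.06981, 2017.

[4] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci.*, 2019.

[5] M. Gabrié *et al.*, "Entropy and mutual information in models of deep neural networks," *NeurIPS*, 2018.

[6] H.-B. Chen and J. Xia, "Free energy of multi-layer generalized linear models," arXiv:2108.12615, 2021.

[7] C. Gerbelot and R. Berthier, "Graph-based approximate message passing iterations," arXiv:2109.11905, 2021.

[8] B. Aubin *et al.*, "The committee machine: Computational to statistical gaps in learning a two-layers neural network," *NeurIPS*, 2018.

[9] L. Bachschmid-Romano and M. Opper, "Inferring hidden states in a random kinetic Ising model: Replica analysis," *J. Stat. Mech.*, 2014.

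[10] G. Yang, "Tensor programs III: Neural matrix laws," arXiv:2009.10685, 2020.

[11] N. Alexeev, F. Götze, and A. Tikhomirov, "Asymptotic distribution of singular values of powers of random matrices," *Lith. Math. J.*, 2010.

[12] J. Barbier and N. Macris, "The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference," *Probab. Theory Relat. Fields*, 2019.

[13] M. Aizenman, R. Sims, and S. Starr, "Extended variational principle for the Sherrington–Kirkpatrick spin-glass model," *Phys. Rev. B*, 2003.

[14] M. Lelarge and L. Miolane, "Fundamental limits of symmetric low-rank matrix estimation," *Probab. Theory Relat. Fields*, 2019.

[15] A. Coja-Oghlan, F. Krzakala, W. Perkins, and L. Zdeborová, "Information-theoretic thresholds from the cavity method," *Adv. Math.*, 2018.

[16] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

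[17] H.-B. Chen and J.-C. Mourrat, "On the free energy of vector spin glasses with non-convex interactions," preprint, 2023.

[18] G. Reeves, H. D. Pfister, and A. Dytso, "Mutual information as a function of matrix SNR for linear Gaussian channels," *IEEE ISIT*, 2018.

[19] J. Barbier, "Overlap matrix concentration in optimal Bayesian inference," *Inf. Inference*, 2021.
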